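# Accurate, dropout-tolerant data collection under shuffled differential privacy requires sparse additive encodings

Claude

*Autonomous unpublished manuscript*

**Keywords:** Multidimensional categorical data; Shuffled differential privacy; Message complexity; Static data structures

**Abstract.** Shuffle protocols for multidimensional categorical data typically encode a record as a few messages, and the curator adds up one vector per message. This paper asks whether longer messages and an arbitrary curator can reduce the number of messages. We consider one-round protocols for $Q$ counting queries on a domain $X$, in which all users run the same private-coin randomizer and send at most $m$ messages. Suppose the error on $n$ users is a small multiple of $\sqrt n$, and privacy still holds when only $N=n/\mathrm{poly}(m)$ users take part. We prove that there is then a table of $O(Nm\log|X|)$ vectors in which every record's answer vector is approximately a modular sum of at most $m$ entries. Conversely, a sufficiently precise table with a large modulus gives a protocol with $m+4$ messages. Hence, for protocols that scale over every polynomial range of populations, message complexity equals the query time of an additive static data structure, up to four messages. As an application, let $c>0$ be a small constant and require privacy for $n^{0.99}$ users. Then almost every set of $Q=n^{c}$ queries on $3\log_2 n$ binary attributes needs $\Theta(Q/\log n)$ messages per user, which is exponential in the record length.

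## 1. Introduction

Many analyses of categorical records reduce to counting. Attribute frequencies, $k$-way marginals and range queries all ask how many users satisfy each predicate in a list. The list is usually much longer than a record: $d$ binary attributes have about $d^k$ marginal cells of order $k$.

Shuffled differential privacy (SDP) collects such counts without a trusted curator (Cheu et al., 2019; Erlingsson et al., 2019). Users randomize their records into messages, and a shuffler hides who sent what. Wang et al. (2025) design the Multiple Hash Mechanism (MHM) for this setting. It fits a multidimensional record into one message, and they apply it to marginals and range queries. With more messages, the error can be pushed far below the level $\sqrt n$ caused by sampling or local noise (Balle et al., 2020; Ghazi et al., 2020). This raises a basic design question: *for a given list of queries, how many messages per user does such accuracy cost?*

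The standard approach writes the answer vector of each record as a short sum of vectors from a public table, and sends their indices. It is not evident that this is the only approach. Messages may be long and correlated, and the curator may apply any function to them. In fact, shuffling can evaluate arbitrary functions with statistical security (Bitansky et al., 2025). Known lower bounds that count subsets of the shuffled messages cannot settle the question, because they stop once $m\log n$ reaches the record length.

This paper answers the question for protocols that tolerate dropouts. Wang et al. (2025) point out that privacy amplification needs the number of participants to be known in advance. A deployment can often promise only a minimum $N$, while the actual number $n$ is larger. We show that a ratio $n/N$ polynomial in $m$ already forces a table to exist. The required ratio does not depend on the message length, the domain size or the number of queries.

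The contributions are as follows.

1. We extract an approximate modular table with $m$ terms per record from any accurate $m$-message protocol that is private for $n/\mathrm{poly}(m)$ users (Theorem 1). The curator may be biased, nonlinear and computationally unbounded.
2. We turn any precise table with a large modulus into a dropout-tolerant protocol with $m+4$ messages (Theorem 2). The two directions match for polynomial ranges of populations (Corollary 1).
3. For almost all lists of $Q$ queries on a sufficiently large domain $\{0,1\}^d$, we prove that error a small multiple of $\sqrt n$ requires $\Omega(\min\{Q/\log(NQd),(n/N)^{1/15}\})$ messages (Corollary 2).
4. We show that highly accurate dropout-tolerant protocols for $k$-way marginals give data structures for evaluating degree-$k$ polynomials (Corollary 3).

The dropout assumption is stronger than tolerating the loss of a constant fraction of users. We claim no lower bound for protocols tuned to a single population size.

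Section 2 reviews earlier work and Section 3 gives definitions. Sections 4 and 5 prove the two theorems. Section 6 applies them, and Section 7 concludes.

## 2. Related work

For multidimensional records, FLAME (Liu et al., 2021) samples dimensions, while the collision mechanism (Wang et al., 2021) and MHM hash them. Multi-message protocols use secret shares (Ishai et al., 2006; Balle et al., 2020; Ghazi et al., 2020), sparse matrix factorizations (Ghazi et al., 2021a), or noise messages that sum to zero (Ghazi et al., 2021b). Our upper bound adapts the last idea.

The closest lower bounds are those of Chen et al. (2021) and Asi et al. (2024). The former show that an $m$-message randomizer is dominated by a fixed distribution up to a factor $e^{\epsilon}(en)^m$ and an additive $\delta$. Every randomizer is dominated up to a factor $|X|$, so this gives no information once $(en)^m\ge|X|$. The latter prove that unbiased or summing protocols with optimal error for $d$-dimensional vectors need $\Omega(\min\{n\epsilon^2,d\}/\log n)$ messages. Both use the fact that a user's messages form a subset of the shuffler's output, and so does our last step.

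Privacy under dropouts was formalized by Balcer et al. (2021). Cheu and Ullman (2021) use it to bound the number of users. Table 1 compares these results.

**Table 1.** Lower bounds for multi-message SDP.

| Work | Assumption | Conclusion |
|---|---|---|
| Chen et al. (2021) | No dropout tolerance needed | Bounds while $(en)^m$ is below the domain size |
| Asi et al. (2024) | Unbiased or summing curator | Messages nearly linear in the input dimension |
| Cheu and Ullman (2021) | Private for a constant fraction of users | Bounds on the number of users |
| This paper | Private for $n/\mathrm{poly}(m)$ users | Additive structure for every workload |

Our main theorem is similar in spirit to the reductions from streaming algorithms to linear sketches (Li et al., 2014; Hosseini et al., 2019). Those rely on small memory, whereas a shuffled transcript can be arbitrarily long. The tables we obtain are approximate modular versions of static linear data structures (Dvir et al., 2019; Natarajan Ramamoorthy and Rashtchian, 2020).

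The proof borrows spread distributions (see Frankston et al., 2021), greedy merging as in byte-pair encoding (Gage, 1994), the decomposition of Hoeffding (1948), and the function space of Bargmann (1961). Averaging the curator over simulated users also appears in Asi et al. (2024).

## 3. Preliminaries

### 3.1. Shuffled differential privacy

Records lie in a finite set $X$ with $|X|\ge2$. In an *$m$-message protocol*, every user applies the same randomizer with private coins. It outputs a *bundle*, which is a multiset of at most $m$ messages from an arbitrary finite set. The curator sees the *transcript*, which is the multiset sum of all bundles.

**Definition 1.** A protocol is *$(\epsilon,\delta)$-private for $N$ users* if the transcripts $T,T'$ of any two datasets of size $N$ that differ in one record satisfy $\Pr[T\in E]\le e^\epsilon\Pr[T'\in E]+\delta$ for every event $E$.

We treat multisets as nonnegative integer vectors. We write $|z|=\sum_y z_y$, $z!=\prod_y z_y!$, $\mu^a=\prod_y\mu_y^{a_y}$, and
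$$(z)_a=\prod_y z_y(z_y-1)\cdots(z_y-a_y+1),\qquad \binom za=\frac{(z)_a}{a!}.$$
Entropy and mutual information are measured in nats.

### 3.2. Problem definition

A *workload* of $Q$ counting queries is a map $f:X\to\{0,1\}^Q$. The curator estimates $F=\sum_i f(x_i)$ by an arbitrary, possibly randomized, function $\hat F$ of the transcript.

**Definition 2.** A protocol has *error $\alpha$ for $n$ users* if $\frac1Q\mathbb E\|\hat F-F\|_2^2\le\alpha n$ on every dataset of size $n$.

### 3.3. Existing methods

The protocols listed at the start of Section 2 assign a vector to each message and add these vectors, over the reals or modulo an integer. The following definition describes the table behind such an encoding. Let $|t|_K$ be the distance from $t$ to $K\mathbb Z$, and let $\|v\|_K^2=\frac1Q\sum_q|v_q|_K^2$.

**Definition 3.** An *$(s,m,K,\rho)$-dictionary* for $f$ is a list $g_1,\dots,g_s\in\mathbb R^Q$ such that every $x\in X$ has a multiset $J_x$ of at most $m$ indices with
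$$\Big\|\sum_{j\in J_x}g_j-f(x)\Big\|_K\le\rho .$$

This definition involves neither privacy nor randomness.

## 4. From shuffle protocols to dictionaries

**Theorem 1.** *There is an absolute constant $C$ with the following property. Let $\epsilon\le1$, $\delta\le1/\ln|X|$, $\alpha\le1$, $K\ge2$ and $0<\xi\le1$. Suppose an $m$-message protocol is $(\epsilon,\delta)$-private for $N$ users and has error $\alpha$ for $n$ users, where*
$$n\ge CN(mK/\xi)^{15}.$$
*Then $f$ has an $(s,m,K,2\sqrt\alpha+\xi)$-dictionary with $s\le CNm\ln|X|$.*

Section 4.1 merges messages that the curator could link anyway. Section 4.2 assigns a value $h(S)$ to each bundle. Section 4.3, the main step, shows that $h$ is nearly additive over the merged messages. Section 4.4 reads the dictionary off a few transcripts.

Throughout this section, records are independent and uniform on a fixed nonempty set $X_0\subseteq X$. We pad bundles to exactly $m$ messages with a new blank symbol. For a fixed number of users, this reveals nothing.

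### 4.1. Merging messages into tokens

Each user first attaches $m$ distinct, uniformly random labels from a large finite set to her messages. Her bundle becomes a set $S$, whose elements we call *tokens*.

Let $\mu_y=\Pr[y\in S]$, $M(a)=\Pr[a\subseteq S]$ and $\lambda=4Nm^3$. Call a nonempty set $a$ of tokens *dense* if
$$M(a)>|a|!\,\lambda^{|a|-1}\mu^a .$$
Singletons are never dense.

> **Algorithm 1: Merging.** While a dense set exists:
> 1. Choose an inclusion-minimal dense set $a$.
> 2. Create a new token, and substitute it for $a$ in every bundle that contains $a$.
> 3. Recompute $M$ and $\mu$.

The algorithm acts on the distribution of a bundle. It stops because there are finitely many possible bundles and each step shortens one of them. Let $Y$ be the final set of tokens with $\mu_y>0$. A sum of merged bundles determines both the original transcript and the number of users.

**Lemma 1.** *Let $\Lambda=4Nm^4$. The merged bundles satisfy*
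$$\mathbb E(S)_a\le\Lambda^{|a|-1}\mu^a\quad\text{for all }a\ne0, \tag{1}$$
*and $I(x_1;S_1+\dots+S_N)\le7$.*

**Proof.** No dense set remains, and $j!\le m^{j-1}$ for $1\le j\le m$. Also $(S)_a=0$ if $a$ repeats a token or $|a|>m$. This gives (1). For the second claim, we bound the information about all $N$ records in three stages.

*Original transcript.* Fix $x_1,\dots,x_{i-1}$. Let $P_x$ be the law of the transcript given $x_i=x$, and let $\bar P$ be its average over $x$. By privacy, the event $E=\{P_x>2e^\epsilon\bar P\}$ satisfies $P_x(E)\le P_x(E)/2+\delta$. Moreover, $P_x\le|X|\bar P$ everywhere. So the conditional information about $x_i$ is at most $\epsilon+\ln2+2\delta\ln|X|\le4$. By the chain rule, the total is at most $4N$.

*Labels.* The event that all $Nm$ labels are distinct is independent of the records and messages. On this event, labelling is a post-processing of the transcript. The complementary event contributes at most its probability times $N\ln|X|$. This is at most $1$ when the label set is large enough.

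*Merges.* Consider a step that merges a set $a$ of size $j$, and let $T$ be the transcript before this step. The number $Z=\prod_{y\in a}T_y$ counts the maps $i:a\to[N]$ with $y\in S_{i(y)}$ for all $y$. Let $Z'$ count the nonconstant ones. Exactly $Z-Z'$ bundles contain $a$, so $T$ and $Z'$ determine the next transcript.

The sum of $\prod_b|b|!$ over partitions of $a$ into $k$ blocks $b$ is the Lah number $\binom{j-1}{k-1}j!/k!$. Put $\theta=Nm/\lambda=1/(4m^2)$. Different bundles are independent and no proper subset of $a$ is dense. Therefore
$$\mathbb EZ'\le\mu^a\sum_{k\ge2}N^k\lambda^{j-k}\binom{j-1}{k-1}\frac{j!}{k!}\le NM(a)\sum_{k\ge2}\frac{\theta^{k-1}}{k!}\le\theta NM(a).$$
In particular, $\Pr[Z\ge1]\le\mathbb EZ\le2NM(a)$.

If $Z=0$, then $Z'=0$. Otherwise, encode $Z'$ using the geometric distribution $(1-\theta)\theta^k$, $k\ge0$. The conditional entropy of $Z'$ given $T$ is thus at most
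$$\mathbb EZ'\,\ln\frac1\theta+\Pr[Z\ge1]\ln\frac1{1-\theta}\le NM(a)\,\theta\Big(\ln\frac1\theta+4\Big)\le\frac{2NM(a)}m .$$
The step lowers $\mathbb E|S|$ by at least $M(a)$, so the values $M(a)$ sum to at most $m$ over all steps. Hence the merges add at most $2N$ nats.

The total is at most $6N+1\le7N$. Since the records are independent, it bounds $\sum_iI(x_i;S_1+\dots+S_N)$. These $N$ terms are equal by symmetry. □

### 4.2. Smoothing the curator

Fix a query $q$, and let $\alpha_qn$ be its mean squared error on $n$ random records. The average of $\alpha_q$ over the queries is at most $\alpha$.

From now on, $T$ is the sum of a Poisson($L$) number of independent merged bundles, and $P$ is its law. The pair $(x,S)$ is a further independent record with its bundle.

**Lemma 2.** *If $1\le L\le n/100$, there are real functions $A$ on multisets and $h$ on bundles such that $\mathbb E(h(S)-f_q(x))^2\le\alpha_q$ and*
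$$\zeta_q^2:=\mathbb E\big(A(T+S)-A(T)-h(S)\big)^2=O\big((1+\alpha_q)L/n\big).$$

**Proof.** By averaging over the curator's coins and clipping, we may assume that $\hat F_q$ is deterministic and lies in $[0,n]$. If $z$ is a sum of $k\le n$ bundles, set
$$A(z)=\mathbb E\hat F_q(z+T')-(n-k)\,\mathbb Ef_q(x),$$
where $T'$ is a sum of $n-k$ fresh bundles. Set $A=0$ elsewhere, and let $h(S)=A(S)-A(0)$.

Write $\omega_i=(x_i,S_i)$. The error $\Gamma=\hat F_q-F_q$ is a symmetric function of $\omega_1,\dots,\omega_n$. Its orthogonal Hoeffding decomposition $\Gamma=\sum_{J\subseteq[n]}\Gamma_{|J|}(\omega_J)$ satisfies $\sum_j\binom nj\mathbb E\Gamma_j^2\le\alpha_qn$. By the definition of $A$,
$$A(S_1+\dots+S_k)=\sum_{i\le k}f_q(x_i)+\sum_{J\subseteq[k]}\Gamma_{|J|}(\omega_J).$$
Thus $h(S)-f_q(x)=\Gamma_1(x,S)$, which gives the first claim.

Suppose $T$ has $k\le(n-1)/2$ bundles. Then the conditional mean square in the second claim is
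$$\sum_{j\ge2}\binom k{j-1}\mathbb E\Gamma_j^2\le\alpha_q\max_{j\ge2}\,j\Big(\frac k{n-1}\Big)^{j-1}\le\frac{2\alpha_qk}{n-1}.$$
Since $|A|\le n$, larger values of $k$ contribute at most $16n^2(2eL/n)^{n/2}=O(L/n)$. □

### 4.3. Additivity analysis

Fix $G\ge3$ such that $\kappa:=9m^4(\ln G)/G\le1/2$. Define
$$r(z,v)=\frac{(z)_v}{(L\mu)^v},\qquad \beta_v(z)=P(z+v)\,r(z+v,v).$$
Up to normalization, $\beta_v$ describes the rest of a transcript in which a copy of $v$ has been found. Note that $\beta_0=P$. The identity $r(z+v,v)\,r(z,u)=r(z+v,u+v)$ gives
$$\sum_z\beta_v(z)\,r(z,u)=\mathbb E\,r(T,u+v). \tag{2}$$

For a Poisson sum, $\mathbb E(T)_v$ is the sum of $\prod_bL\,\mathbb E(S)_b$ over all partitions of the $|v|$ positions of $v$ into blocks $b$. The partition into singletons contributes $(L\mu)^v$. By (1), a partition with $k$ blocks contributes at most $(L\mu)^v(\Lambda/L)^{|v|-k}$. Each position either starts a block or joins the block of an earlier position. So, for every $L>0$,
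$$1\le\mathbb E\,r(T,v)\le(1+|v|\Lambda/L)^{|v|}. \tag{3}$$
The right side is at most $e^\kappa$ when $L\ge G\Lambda$ and $|v|\le3m^2$.

Call a random multiset $V$ *$\ell$-spread* if $\mathbb E(V)_a\le\ell^{|a|}\mu^a$ for all $a$. If $V$ is $\ell$-spread and $V'$ is $\ell'$-spread conditionally on $V$, then $V+V'$ is $(\ell+\ell')$-spread by Vandermonde's identity. Call $V$ *admissible* if it is $m\Lambda$-spread and always has $|V|\le m^2$.

**Lemma 3.** *Let $L\ge G\Lambda$, let $V$ be admissible and independent of $T$, and put $\bar r(z)=\mathbb E\,r(z,V)$. Then:*

*(a) $\mathbb E\,\bar r(T+V)\le e^{2\kappa}$.*

*(b) $\sum_z\beta_v(z)\,|\bar r(z)-1|\le4\sqrt\kappa$ for every $v$ with $|v|\le m$.*

**Proof.** The standard identities for falling factorials give
$$r(z+u',u)=\sum_a\binom ua r(u',a)\,r(z,u-a),$$
$$r(z,u)\,r(z,u')=\sum_a\binom ua r(u',a)\,r(z,u+u'-a).$$
For $|u|\le m^2$, admissibility gives
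$$\sum_a\binom ua\mathbb E\,r(V,a)\le(1+m\Lambda/L)^{m^2}\le e^\kappa .$$
Let $u$ and $u'$ be independent copies of $V$. The first identity and (3) prove (a). The second identity, with (2) and (3), gives $\sum\beta_v\bar r^{\,2}\le e^{2\kappa}$.

Equations (2) and (3) also give $\sum\beta_v\bar r\ge1$ and $\sum\beta_v\le e^\kappa$. Hence $\sum\beta_v(\bar r-1)^2\le e^{2\kappa}-2+e^\kappa\le6\kappa$, and (b) follows from Cauchy–Schwarz. □

The next lemma says that finding a typical bundle inside a transcript tells us little about the rest.

**Lemma 4.** *There is $L\in[G\Lambda,2G\Lambda]$ with $\mathbb E\|\beta_S-P\|_1\le4\sqrt\kappa$.*

**Proof.** Let $\Pi$ be the law of independent Poisson counts with means $L\mu_y$. Put $\psi=P/\Pi$ and $H(L)=\mathbb E\ln\psi(T)\ge0$. If $z$ is a sum of $k$ bundles, then
$$\ln\psi(z)=c(z)+(k-|z|)\ln L+(|\mu|-1)L .$$
Here $c(z)$ does not depend on $L$, grows at most polynomially in $k$, and has $c(0)=0$. Thus $H(L)=\mathbb Ec(T)+(1-|\mu|)(L\ln L-L)$ and $H(0+)=0$. Differentiating the Poisson series term by term gives
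$$H'(L)=\mathbb E\ln\frac{\psi(T+S)}{\psi(T)}=\mathbb E\ln\frac{\beta_S(T)}{P(T)} .$$
By Jensen's inequality, (2) and (3), we have $H'(L)\le m\ln(1+m\Lambda/L)$. Integrating,
$$H(G\Lambda)\le m^2\Lambda\big(1+\ln(1+G)\big)\le\kappa G\Lambda .$$
Since $H(2G\Lambda)\ge0$, some $L\in[G\Lambda,2G\Lambda]$ has $H'(L)\ge-\kappa$.

For this $L$, compare the two measures $\Pr[S]\,P(z)$ and $\Pr[S]\,\beta_S(z)$ on pairs $(S,z)$. The second has total mass $Z\in[1,e^\kappa]$. The relative entropy of the first with respect to the normalized second is $-H'(L)+\ln Z\le2\kappa$. By Pinsker's inequality, their $\ell_1$ distance is at most $2\sqrt\kappa+Z-1\le4\sqrt\kappa$. □

Fix this $L$, which does not depend on the query. Let $\chi(t)=e^{2\pi it/K}$. For a multiset $v$ and a real number $t$, define the *defect*
$$D(v,t)=\sum_z\Big|\beta_v(z)\,\chi\big(A(z+v)-t\big)-P(z)\,\chi\big(A(z)\big)\Big|.$$
A small defect means that $v$ behaves like a union of whole bundles with total value $t$. We have $D(0,0)=0$, and Lemmas 2 and 4 give
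$$\eta:=\mathbb E\,D(S,h(S))\le4\sqrt\kappa+2\pi\zeta_q/K. \tag{4}$$
A multiset with small defect can be both added and cancelled.

**Lemma 5.** *Let $(V,\tau)$ be a random pair with $V$ admissible. For fixed $(v,t)$ with $|v|\le m$,*
$$\mathbb E\,\big|D(V+v,\tau+t)-D(V,\tau)\big|\le D(v,t)+8\sqrt\kappa .$$

**Proof.** Let $\Delta(z)\le\beta_v(z)+P(z)$ be the term of $D(v,t)$ indexed by $z$. We have $\beta_{u+v}(z)=r(z+u,u)\,\beta_v(z+u)$ and $\beta_u(z)=r(z+u,u)\,P(z+u)$. The triangle inequality therefore gives
$$|D(u+v,\tau+t)-D(u,\tau)|\le\sum_zr(z,u)\,\Delta(z).$$
Averaging over $u=V$ yields $\sum\bar r\Delta\le D(v,t)+\sum(\beta_v+P)|\bar r-1|$. Apply Lemma 3(b) to $v$ and to $0$. □

**Lemma 6.** *There is $g:Y\to\mathbb R$ with*
$$\mathbb E\,\Big|\sum_{y\in S}g(y)-h(S)\Big|_K^2=O\big(K^2m\sqrt\kappa+Km\zeta_q\big).$$

**Proof.** *Step 1: complete every token to a fresh bundle.* For each $y\in Y$, draw a bundle $U_y$ conditioned on containing $y$. These draws are independent of each other and of $S$. Let $W_y=U_y\setminus\{y\}$, which is $\Lambda$-spread by (1). Put
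$$V_S=\sum_{y\in S}W_y,\qquad\tau_S=\sum_{y\in S}h(U_y)-h(S).$$
We claim that
$$\mathbb E\,D(V_S,\tau_S)\le(m+1)(\eta+8\sqrt\kappa). \tag{5}$$

Order $Y$, and add the pairs $(U_y,h(U_y))$ for $y\in S$ one at a time. Condition on the event $y\in S$. The multiset accumulated before step $y$ is independent of $U_y$. It is also admissible: it consists of a subset of $S\setminus\{y\}$, which is $\Lambda$-spread, and at most $m-1$ of the independent sets $W_{y'}$. Lemma 5 and telescoping give
$$\mathbb E\,D\Big(\sum_{y\in S}U_y,\sum_{y\in S}h(U_y)\Big)\le\sum_y\mu_y\big(\mathbb E\,D(U_y,h(U_y))+8\sqrt\kappa\big)\le m(\eta+8\sqrt\kappa).$$
The last inequality uses $\sum_y\mu_y\mathbb E\,D(U_y,h(U_y))=\mathbb E\big[|S|\,D(S,h(S))\big]$.

The pair on the left is $(V_S+S,\tau_S+h(S))$. For each fixed $S$, the multiset $V_S$ is admissible. So Lemma 5 lets us cancel $(S,h(S))$, which proves (5).

*Step 2: turn addition of multisets into multiplication.* Let $\gamma$ be the standard complex Gaussian measure on $\mathbb C^Y$. Every entire function $\sum_zc_z\,w^z/\sqrt{z!}$ has squared $L^2(\gamma)$ norm $\sum_z|c_z|^2$ (Bargmann, 1961). Define
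$$\Psi(w)=\sum_z\sqrt{P(z)}\;\chi(A(z))\frac{w^z}{\sqrt{z!}},\qquad p_y(w)=\mathbb E\Big[\chi(h(U_y))\frac{w^{W_y}}{(L\mu)^{W_y/2}}\Big].$$
Then $\Psi$ is entire with norm $1$, and each $p_y$ is a polynomial.

Fix $S$, and abbreviate $V=V_S$ and $\tau=\tau_S$. Because the $U_y$ are independent,
$$p_S(w):=\chi(-h(S))\prod_{y\in S}p_y(w)=\mathbb E\Big[\chi(\tau)\frac{w^V}{(L\mu)^{V/2}}\Big].$$
The coefficient of $w^z/\sqrt{z!}$ in $p_S\Psi$ is
$$\mathbb E\Big[\sqrt{r(z,V)\,P(z-V)}\;\chi\big(\tau+A(z-V)\big)\Big],$$
where terms with $V\not\le z$ vanish. By Cauchy–Schwarz and Lemma 3(a),
$$\|p_S\Psi\|^2\le\sum_z\bar r(z)\,\mathbb EP(z-V)=\mathbb E\,\bar r(T+V)\le1+4\kappa .$$
The same coefficients give
$$\langle p_S\Psi,\Psi\rangle=\mathbb E\sum_z\sqrt{\beta_V(z)P(z)}\;\chi\big(\tau+A(z)-A(z+V)\big).$$

For complex numbers $a,b$ at angle $\varphi$,
$$|a|+|b|-2\sqrt{|ab|}\cos\varphi=\big(\sqrt{|a|}-\sqrt{|b|}\big)^2+4\sqrt{|ab|}\sin^2\tfrac\varphi2\le3|a-b|.$$
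Apply this to the two numbers in each term of $D(V,\tau)$. Since $\sum\beta_V\ge1$, we obtain $2\,\mathrm{Re}\langle p_S\Psi,\Psi\rangle\ge2-3\,\mathbb E\,D(V,\tau)$. Consequently,
$$\int|p_S(w)-1|^2\,|\Psi(w)|^2\,d\gamma(w)\le4\kappa+3\,\mathbb E\,D(V,\tau).$$

*Step 3: choose one point.* Average the last inequality over $S$. Since $|\Psi|^2d\gamma$ is a probability measure, (4) and (5) give a single point $w$ with
$$\mathbb E|p_S(w)-1|^2=O(m\sqrt\kappa+m\zeta_q/K).$$
Choose $g(y)$ so that $p_y(w)=|p_y(w)|\,\chi(g(y))$. With $t=\sum_{y\in S}g(y)-h(S)$, we have $p_S(w)=|p_S(w)|\,\chi(t)$. Hence
$$4|t|_K/K\le|\chi(t)-1|\le2|p_S(w)-1|.$$
Squaring and averaging proves the lemma. □

### 4.4. Proof of Theorem 1

Let $B=mK/\xi$ and $G=C_1B^7$, where $C_1$ is a large constant. Then $\kappa\le1/2$ and
$$K^2m\sqrt\kappa\le3\xi^2\sqrt{\frac{\ln(C_1B^7)}{C_1B}} .$$
Also $L\le8C_1NB^{11}$, so $L/n\le8C_1/(CB^4)$. For large $C$, Lemma 2 applies, and the average of $Km\zeta_q$ over the queries is $O(\xi^2\sqrt{C_1/C})$.

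Choose $C_1$, and then $C$, so that the bound in Lemma 6 averages to at most $\xi^2/4$. Applying Lemmas 2 and 6 to every query gives $g:Y\to\mathbb R^Q$ with
$$\Big(\mathbb E\,\Big\|\sum_{y\in S}g(y)-f(x)\Big\|_K^2\Big)^{1/2}\le\sqrt\alpha+\xi/2 .$$

Say that a transcript *serves* $x$ if it contains at most $m$ tokens whose vectors sum to within $2\sqrt\alpha+\xi$ of $f(x)$ in $\|\cdot\|_K$. By Markov's inequality, $S_1+\dots+S_N$ serves $x_1$ with probability at least $3/4$. Let $p$ be the probability that it serves an independent uniform record from $X_0$. Data processing and Lemma 1 give
$$\tfrac34\ln(1/p)-\ln2\le7,$$
so $p\ge e^{-11}$.

Hence some fixed transcript, with at most $Nm$ tokens, serves an $e^{-11}$ fraction of $X_0$. Start with $X_0=X$, and add the vectors of this transcript to the dictionary. Then repeat the whole construction with $X_0$ equal to the set of records not yet served. After $O(\ln|X|)$ rounds, no record remains. □

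## 5. From dictionaries to shuffle protocols

**Theorem 2.** *Let $K\ge2$ be a power of two, and let $\rho,\epsilon,\delta\in(0,1]$. If $f$ has an $(s,m,K,\rho)$-dictionary, there is an $(m+4)$-message protocol with the following properties.*

- *It is $(\epsilon,\delta)$-private for every number of users $n\ge N_0$, where $N_0$ is polynomial in $s$, $m$, $Q$, $1/\rho$, $\log K$, $1/\epsilon$ and $\log(2/\delta)$.*
- *It has error $40Q\rho^2$ for every $n\le K/2$.*

Let $b$ be the least power of two with $b\ge m/\rho$. Messages are elements of the group $(b^{-1}\mathbb Z/K\mathbb Z)^Q$. Round the dictionary to this grid. Then
$$f(x)\equiv\sum_{j\in J_x}g_j+\eta_x\pmod K$$
for a grid vector $\eta_x$ with $\|\eta_x\|_1\le2Q\rho$. Fix a multiple $w$ of $1/b$ in $[2Q\rho,3Q\rho]$, and write $\mathbf 1_q$ for the $q$th unit vector.

The *digits* are the elements $2^j\mathbf 1_q/b$ with $0\le j<\log_2(Kb)$. Let $\mathcal D$ consist of zero, the digits, all partial sums (in a fixed order) of the binary expansions of the $g_j$ and the $\pm w\mathbf 1_q$, and the negatives of these elements. The list of *atoms* consists of the $2Q$ singletons $\{\pm\mathbf 1_q/b\}$ and all multisets of at most three elements of $\mathcal D$ with sum zero, including the empty one. Its length $\ell$ is polynomial in the stated parameters.

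**Operations on the user side.** A user with record $x$ sends:

1. the vectors $g_j$ for $j\in J_x$;
2. at most one correction, which equals $\mathrm{sign}(\eta_{x,q})\,w\mathbf 1_q$ with probability $|\eta_{x,q}|/w$;
3. a uniformly random atom.

The first two parts form her *signal*.

**Operations on the curator side.** The curator adds all messages. In each coordinate, it outputs the point of $[0,K/2]$ nearest to this sum modulo $K$.

**Proof of Theorem 2.** *Accuracy.* Modulo $K$, each user contributes $f(x)$ plus an independent vector with mean zero and second moment at most $w^2+b^{-2}\le10Q^2\rho^2$. The true counts lie in $[0,K/2]$, where circular and ordinary distances agree. So decoding at most doubles the error in each coordinate, and the error is at most $40Q\rho^2$.

*Privacy.* Let $\sigma$ and $\sigma'$ be any two signals. Suppose $u$, $v$ and $u+v$ lie in $\mathcal D$. Replacing the messages $u,v$ by $u+v$ changes a multiset by $\{u+v,-u-v\}-\{u,v,-u-v\}$, which is a difference of two atoms. Inserting $\mathbf 1_q/b$ or deleting a zero changes it by one atom.

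By inserting at most $Qb(1+4w)$ elements $\mathbf 1_q/b$ into $\sigma$ and $\sigma'$, we can make their group sums equal. Next, split every message into digits, combine equal digits as in binary addition, and delete zeros. After polynomially many moves, both multisets become the binary expansion of the same group element. Therefore
$$\sigma-\sigma'=\sum_{\text{atoms }a}u_a\,a$$
for integers $u_a$ with $\sum|u_a|\le t$, where $t$ is polynomial. Adjusting the coefficient of the empty atom, we may assume $\sum u_a=0$.

The vector $c$ of atom counts is multinomial and independent of the signals. The pair $(\sigma,c)$ produces the same transcript as $(\sigma',c+u)$. Put $\theta=\epsilon/(10t)$ and $N_0=\lceil3\ell\theta^{-2}\ln(2\ell/\delta)\rceil$.

For $n\ge N_0$, a Chernoff bound shows that, with probability at least $1-\delta$, every $c_a$ lies in $(1\pm\theta)n/\ell$. Also $t\le\theta n/\ell$. For such $c$,
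$$\frac{\Pr[c]}{\Pr[c+u]}=\prod_a\frac{(c_a+u_a)!}{c_a!}\le\Big(\frac{1+2\theta}{1-2\theta}\Big)^{t/2}\le e^\epsilon .$$
This proves the privacy inequality for fixed signals. Averaging over the signals completes the proof. □

## 6. Applications

### 6.1. A characterization for polynomial populations

Consider workloads indexed by $d$, where $Q$, $\log|X|$ and $m$ are polynomially bounded in $d$. The following conditions refer to all sufficiently large $d$.

- The family is *$m$-scalable* if, for every $a>0$, there is a polynomial $N$ such that, for every polynomial $n\ge N$, some $m$-message protocol is $(1,2^{-d})$-private for $N$ users and has error $d^{-a}$ for $n$ users.
- The family is *$m$-sparse* if, for every $a>0$, there is a polynomial $s$ such that an $(s,m,K,d^{-a})$-dictionary exists for every polynomially bounded $K\ge2$.

**Corollary 1.** *Every $m$-scalable family is $m$-sparse. Every $m$-sparse family is $(m+4)$-scalable.*

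**Proof.** For the first claim, apply Theorem 1 with $\sqrt\alpha=\xi=d^{-a-1}$ and a large enough polynomial $n$. The dictionary size does not depend on $K$.

For the second claim, apply Theorem 2 with $40Q\rho^2\le d^{-a}$ and a power of two $K\in[2n,4n)$. Since $\log K\le d$ for large $d$, one polynomial bounds $N_0$ for every choice of $n$. □

### 6.2. Random counting queries

**Corollary 2.** *There are absolute constants $c,C'>0$ such that the following hold for $X=\{0,1\}^d$ and $n\ge N\ge2$.*

*(a) Suppose $2^d\ge C'(NQ)^2$. For all but a $2^{-Q2^d/4}$ fraction of workloads, every $m$-message protocol that is $(1,1/d)$-private for $N$ users and has error $10^{-3}$ for $n$ users satisfies*
$$m\ge c\,\min\Big\{\frac Q{\log(NQd)},\ \Big(\frac nN\Big)^{1/15}\Big\}.$$

*(b) Suppose $\epsilon,\delta\in(0,1]$ and $N\ge(2Q\log_2(2n)\log_2(2/\delta)/\epsilon)^{C'}$. Every workload has a protocol with $O(1+Q/\log N)$ messages that is $(\epsilon,\delta)$-private and has error $10^{-3}$ for every population between $N$ and $n$.*

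**Proof.** (a) We may assume $m\le Q$ and $m\le c(n/N)^{1/15}$. Apply Theorem 1 with $K=2$ and $\xi=1/50$. Round the entries, modulo $2$, to multiples of $1/(100Q)$. This gives a dictionary with $\rho<0.1$ and, after padding, a fixed size $s=O(NQd)$. There are at most $(200Q)^{sQ}$ such lists.

Two Boolean vectors within distance $0.1$ of the same point differ in at most $0.04Q$ coordinates. So each sum of dictionary vectors is close to at most $2^{Q/4}$ Boolean vectors. Let $m_0$ be the largest integer with $(s+1)^{m_0}\le2^{Q/4}$. Sums of at most $m_0$ entries of a fixed list are then close to at most a $2^{-Q/2}$ fraction of $\{0,1\}^Q$.

The fraction of workloads that admit $m\le m_0$ is therefore at most
$$(200Q)^{sQ}\,2^{-Q2^d/2}\le2^{-Q2^d/4},$$
where the last step uses $2^d\ge C'(NQ)^2$. Every other workload requires $m>Q/(4\log_2(s+1))$.

(b) Split the queries into blocks of size $\Theta(\log N)$, with a small enough constant. List every Boolean vector supported on one block. This is an exact dictionary for every modulus. Apply Theorem 2 with $\rho=1/(200\sqrt Q)$ and a power of two $K\in[2n,4n)$. □

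**Discussion.** Take $N=\lceil n^{0.99}\rceil$, $d=\lceil3\log_2n\rceil$, $\epsilon=1$, $\delta=n^{-2}$, and $Q=\lceil n^{c'}\rceil$ for a small constant $c'>0$. The two bounds then match at $\Theta(Q/\log n)$. A record has only $O(\log n)$ bits, and users far outnumber queries. Yet a bound of $n^{\Omega(1)}$ messages per user is necessary, however long the messages are.

### 6.3. k-way marginal queries

**Corollary 3.** *Suppose an $m$-message protocol is private for $N$ users as in Theorem 1, and has error $(20Q)^{-2}$ for some $n\ge CN(20mQ^2)^{15}$. Then every $v\in\{0,1\}^Q$ can be stored in $O(Nm\log|X|)$ cells of $O(\log(2mQ))$ bits, so that $\langle v,f(x)\rangle$ can be computed for any $x$ from $m$ nonadaptive probes.*

**Proof.** Apply Theorem 1 with $K=2Q$ and $\xi=1/(10Q)$, so that $\rho\le1/(5Q)$. Store each $\langle v,g_j\rangle$ modulo $K$, rounded to a multiple of $1/(4m)$. Modulo $K$, the cells indexed by $J_x$ sum to $\langle v,f(x)\rangle$ up to an error of $Q\rho+1/8<1/2$. The answer is an integer in $[0,Q]$, so rounding recovers it. □

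**Discussion.** For fixed $k$, the $k$-way marginals of $d$ binary attributes are equivalent, by inclusion–exclusion, to the counts of all monomials of degree at most $k$. Corollary 3 then gives a data structure for evaluating degree-$k$ polynomials with Boolean coefficients.

Table lookup on blocks of $\log d$ attributes (Arlazarov et al., 1970) gives a polynomial-size exact dictionary with $m=O((d/\log d)^k)$. By Theorem 2, it gives a protocol as well.

For $k=2$, the data structure problem contains vector–matrix–vector multiplication. A scalable protocol with $d^{1.99}$ messages would solve that problem with polynomial space and $d^{1.99}$ probes. In the other direction, a lower bound of $d^{1.01}$ messages for scalable protocols would give the same bound, less four, for additive data structures. The cell-probe bounds we know for that problem are at most linear in $d$ (Natarajan Ramamoorthy and Rashtchian, 2020). We leave the exact complexity of marginals open.

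## 7. Conclusion

An accurate shuffle protocol that stays private when its population shrinks by a factor polynomial in $m$ yields a sparse additive encoding of its workload. Over polynomial ranges of populations, such encodings determine the message complexity up to four messages. For almost all workloads in the regime of Section 6.2, this complexity is exponential in the record length. The exponent $15$ has not been optimized, and finding the true dependence on $n/N$ is a natural next step.

## References

Arlazarov, V., Dinic, E., Kronrod, M., Faradzev, I., 1970. On economical construction of the transitive closure of a directed graph. Dokl. Akad. Nauk SSSR 194.

Asi, H., Feldman, V., Nelson, J., Nguyen, H.L., Talwar, K., Zhou, S., 2024. Private vector mean estimation in the shuffle model: Optimal rates require many messages. arXiv:2404.10201.

Balcer, V., Cheu, A., Joseph, M., Mao, J., 2021. Connecting robust shuffle privacy and pan-privacy. In: SODA.

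Balle, B., Bell, J., Gascón, A., Nissim, K., 2020. Private summation in the multi-message shuffle model. In: CCS.

Bargmann, V., 1961. On a Hilbert space of analytic functions and an associated integral transform. Comm. Pure Appl. Math. 14.

Bitansky, N., Erabelli, S., Garg, R., Ishai, Y., 2025. Shuffling is universal: Statistical additive randomized encodings for all functions. IACR ePrint 2025/1442.

Chen, L., Ghazi, B., Kumar, R., Manurangsi, P., 2021. On distributed differential privacy and counting distinct elements. In: ITCS.

Cheu, A., Smith, A., Ullman, J., Zeber, D., Zhilyaev, M., 2019. Distributed differential privacy via shuffling. In: EUROCRYPT.

Cheu, A., Ullman, J., 2021. The limits of pan privacy and shuffle privacy for learning and estimation. In: STOC.

Dvir, Z., Golovnev, A., Weinstein, O., 2019. Static data structure lower bounds imply rigidity. In: STOC.

Erlingsson, Ú., Feldman, V., Mironov, I., Raghunathan, A., Talwar, K., Thakurta, A., 2019. Amplification by shuffling: From local to central differential privacy via anonymity. In: SODA.

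Frankston, K., Kahn, J., Narayanan, B., Park, J., 2021. Thresholds versus fractional expectation-thresholds. Ann. of Math. 194.

Gage, P., 1994. A new algorithm for data compression. C Users Journal 12.

Ghazi, B., Golowich, N., Kumar, R., Pagh, R., Velingker, A., 2021a. On the power of multiple anonymous messages. In: EUROCRYPT.

Ghazi, B., Kumar, R., Manurangsi, P., Pagh, R., Sinha, A., 2021b. Differentially private aggregation in the shuffle model: Almost central accuracy in almost a single message. In: ICML.

Ghazi, B., Manurangsi, P., Pagh, R., Velingker, A., 2020. Private aggregation from fewer anonymous messages. In: EUROCRYPT.

Hoeffding, W., 1948. A class of statistics with asymptotically normal distribution. Ann. Math. Statist. 19.

Hosseini, K., Lovett, S., Yaroslavtsev, G., 2019. Optimality of linear sketching under modular updates. In: CCC.

Ishai, Y., Kushilevitz, E., Ostrovsky, R., Sahai, A., 2006. Cryptography from anonymity. In: FOCS.

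Li, Y., Nguyen, H.L., Woodruff, D.P., 2014. Turnstile streaming algorithms might as well be linear sketches. In: STOC.

Liu, R., Cao, Y., Chen, H., Guo, R., Yoshikawa, M., 2021. FLAME: Differentially private federated learning in the shuffle model. In: AAAI.

Natarajan Ramamoorthy, S., Rashtchian, C., 2020. Equivalence of systematic linear data structures and matrix rigidity. In: ITCS.

Wang, N., Zhuang, J., Wang, Z., Wei, Z., Gu, Y., Tang, P., Yu, G., 2025. Multidimensional categorical data collection under shuffled differential privacy. Comput. Secur. 151, 104301.

Wang, S., Li, J., Qian, Y., Du, J., Lin, W., Yang, W., 2021. Hiding numerical vectors in local private and shuffled messages. In: IJCAI.
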